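# Exact goodness-of-fit tests for degree corrected and related stochastic blockmodels with latent blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional goodness-of-fit tests of Karwa et al. for three variants of the stochastic blockmodel are exact when the block assignment is known. We make them exact when it is latent. For a fixed number of blocks, a polynomial-time procedure turns any known-block $p$-value into one that is valid for every network size, parameter value and block assignment. Above an explicit signal threshold, the new test asymptotically loses no power against the test that is given the true blocks. Below the threshold, no valid test can do this for all statistics. Without degree correction the threshold is that of exact recovery. With degree correction it can be strictly higher, and in the gap the plug-in test can have size tending to one although its block estimator is consistent.

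**Keywords:** conditional tests; confidence sets; e-values; goodness-of-fit tests; latent blocks; stochastic blockmodels.

## 1. Introduction

The stochastic blockmodel (SBM) of Holland et al. (1983) and its degree corrected extension (Karrer and Newman, 2011) are standard descriptions of community structure in networks. Most tests of their fit are calibrated by a limit theorem; see Lei (2016), Zhang and Amini (2023) and Jin et al. (2025).

Karwa et al. (2016) proposed a finite-sample approach. Given the blocks, each of their three models is log-linear, so conditioning on the sufficient statistics gives an exact test in the manner of Diaconis and Sturmfels (1998). For latent blocks they substitute an estimated assignment, or average over a posterior. Neither version has a finite-sample bound on the Type I error at each null distribution, and one of their null simulations rejects 14% of the time at nominal level 5%. Later work studied the Markov moves of the degree corrected model (Almendra-Hernández et al., 2024) and extended the method to valued networks (Almendra-Hernández et al., 2025).

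The closest finite-sample result that we know of is due to Yanchenko et al. (2026). Their test uses a split likelihood ratio, whose null likelihood must be maximized over all block assignments. Their power results require average degree much larger than $\sqrt n\log n$. Kleijn and van Waaij (2021) obtain finite-sample confidence sets for the assignment from credible sets, in a two-community model without degree correction.

In this paper we remove the assumption of known blocks from the exact test of Karwa et al., for all three models and every test statistic. Our test has its nominal level with no conditions on the parameters (Theorem 4.1). It matches the known-block test at all densities above a threshold at logarithmic average degree (Theorem 5.3), and this threshold cannot be lowered (Theorem 5.4). We also show that a consistent block estimator does not by itself make the plug-in test valid (Theorem 5.5).

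Following Berger and Boos (1994), we maximize the known-block $p$-value over a confidence set for the assignment. The difficulty is to build that set. It must cover the truth however weak the signal is, be computable without searching all $k^n$ assignments, and shrink to one partition as soon as this is possible.

**Outline of the paper.** §2 recalls the models. §3 gives an exact test of the block membership of one node, and §4 assembles these tests into the latent-block $p$-value. §5 states the results on power, and §6 discusses their limits. The longer proofs are in the Appendix.

## 2. The blockmodels and their fibers

Let $G$ be a random simple graph on $[n]$, $n\ge2$, identified with its adjacency matrix, and let $g$ be a realization. An assignment $z\in[k]^n$ defines blocks $B_i=z^{-1}(i)$, which may be empty. Under $\mathbb P_{\theta,z}$ the dyads are independent, with edge probabilities $p_{uv}$.

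**Definition 2.1.** The three variants are given below. All parameters are positive, and $(b_{ij})$ is symmetric.

| Variant | Odds $p_{uv}/(1-p_{uv})$ | Sufficient statistic $T_z$ |
|---|---|---|
| ER-SBM | $b_{z(u)z(v)}$ | edge counts within and between blocks |
| Additive SBM | $b_{z(u)}b_{z(v)}$ | degree sum of each block |
| $\beta$-SBM | $w_uw_vb_{z(u)z(v)}$ | block edge counts and all node degrees |

A *fiber* is a level set of $T_z$. The probability of a graph depends only on $T_z$, so $G$ is conditionally uniform on its fiber. For a statistic $\mathrm{GoF}_z$, the exact conditional $p$-value of Karwa et al. is

$$p(z,g)=\mathbb P_{\theta,z}\big(\mathrm{GoF}_z(G)\ge \mathrm{GoF}_z(g)\mid T_z(G)=T_z(g)\big).\tag{1}$$

## 3. Exact testing when the blocks are latent

### 3.1 Valid $p$-values

**Definition 3.1.** A *known-block $p$-value* is a possibly randomized function $p(z,g)\in[0,1]$, unchanged when the blocks are relabelled, such that $\mathbb P_{\theta,z}(p(z,G)\le\alpha)\le\alpha$ for all $\theta,z,\alpha$. A possibly randomized function $\tilde p(g)$ of the graph alone is *valid* if $\mathbb P_{\theta,z}(\tilde p(G)\le\alpha)\le\alpha$ for all $\theta,z,\alpha$.

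A valid $p$-value remains valid when $z$ is random, with any distribution.

Equation (1) is a known-block $p$-value. So is its Monte Carlo version in the form of Besag and Clifford (1989). There one runs a symmetric Markov chain on the fiber for a fixed number of steps from $g$, starts independent runs of the same length from the endpoint, and ranks $g$ among their results. These graphs are exchangeable under the null, whether or not the chain mixes.

### 3.2 A conditional test for one node

Write $|x|$ for the $\ell_1$ norm. For nonnegative vectors or scalars, put

$$K(x\|\mu)=\sum_l\Big(x_l\log\frac{x_l}{\mu_l}-x_l+\mu_l\Big).$$

If $X$ is a sum of independent Bernoulli variables with mean $\lambda$, Chernoff's bound gives

$$\mathbb P(X=x)\le e^{-K(x\|\lambda)},\tag{2}$$

and the same bound holds for the whole tail beyond $x$.

Let $m=\lceil\sqrt{\log n}\,\rceil$. Choose a uniformly random set $A$ of $m$ *pivot* nodes, independently of $G$, and put $O_v=[n]\setminus(A\cup\{v\})$. For each $v$ and each $r\le m$, divide $O_v$ into $r$ possibly empty *cells* as follows. Take a best rank-$r$ approximation of the adjacency matrix induced on $O_v$, and cluster its rows by an $r$-means algorithm that is optimal within an absolute constant factor. Such algorithms run in polynomial time (Ahmadian et al., 2020). Leaving one node out in this way follows Gao et al. (2018).

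Let $S\subseteq A\setminus\{v\}$ have size $\ell\ge1$. Call a node of $O_v$ *private* if it has exactly one neighbor in $S\cup\{v\}$. Let $t_c$ be the number of private nodes in cell $c$, and let $x_c$ be the number of these adjacent to $v$. Define

$$\mathrm{pr}(x)=\frac{\ell^{|t|-|x|}}{(\ell+1)^{|t|}}\prod_c\binom{t_c}{x_c},\qquad q=\frac1{\ell+1}\qquad\text{(ER and additive SBM)},$$

$$\mathrm{pr}(x)=\binom{|t|}{|x|}^{-1}\prod_c\binom{t_c}{x_c},\qquad q=\frac{|x|}{|t|}\qquad\text{($\beta$-SBM)},$$

with $0/0=0$, and set

$$e(v,S,r)=\Big(\mathrm{pr}(x)\prod_c(t_c+1)\Big)^{-1}.$$

The conditioning behind these formulas is that of Fisher's exact test and of Rasch (1960).

**Proposition 3.2.** Fix $A$.

(a) If $S\cup\{v\}$ lies in one block, then $\mathbb E\,e(v,S,r)\le1$. For the $\beta$-SBM this also holds conditionally on the degree sequence.

(b) For every graph, $\mathrm{pr}(x)\le(|t|+1)e^{-K(x\|qt)}$, and hence

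$$\log e(v,S,r)\ge K(x\|qt)-(r+1)\log(|t|+1).$$

This remains true if cells are merged before $K(x\|qt)$ is computed.

*Proof.* (a) Condition on the set $\Lambda$ of private nodes and on all dyads other than those between $\Lambda$ and $S\cup\{v\}$. This fixes the cells and $t$. What remains is a map $\Lambda\to S\cup\{v\}$, and all such maps give the same block edge counts. For the $\beta$-SBM, condition also on the size of each preimage, which fixes every degree.

The remaining graphs lie in one fiber, so they are equally likely. Thus $x$ has conditional mass function $\mathrm{pr}$. The conditional mean of $1/\mathrm{pr}(x)$ is the size of the support, which is at most $\prod_c(t_c+1)$.

(b) In the first case $\mathrm{pr}(x)$ is a product of $\mathrm{Bin}(t_c,q)$ probabilities. In the second it is that product divided by the $\mathrm{Bin}(|t|,q)$ probability of $|x|$. This divisor is at least $1/(|t|+1)$, because $|x|$ is a mode. Now apply (2). By the log-sum inequality, merging cells cannot increase $K$. ∎

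Let $E(v,S)$ be the average of $e(v,S',r)$ over all nonempty $S'\subseteq S$ and all $r\le m$, and put $E(v,\emptyset)=1$. Part (a) holds for $E(v,S)$ too, so it is an *e-value* for the hypothesis that $S\cup\{v\}$ lies in one block. Moreover,

$$\log E(v,S)\ge\log e(v,S',r)-\log(m2^m),\qquad \log(m2^m)=o(\log n).\tag{3}$$

## 4. Computing the latent-block $p$-value

Divide the nodes outside $A$ into *strata*. For the $\beta$-SBM, a stratum consists of the nodes of one degree. For the other two variants there is a single stratum. Let $\nu$ be the number of nonempty strata. We correct for multiplicity within each stratum, so that a node of unusual degree pays only for the few nodes that share its degree.

**Algorithm 1** (Exact test for an SBM with latent blocks).

*Input:* $g$, the variant, $k$, a number $\delta\in(0,1)$, and a known-block $p$-value $p$.

1. Draw $A$, compute the e-values, and put $\tau=2k\nu/\delta$.
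2. Declare two pivots $u,v$ *in conflict* if $E(v,\{u\})$ or $E(u,\{v\})$ exceeds $2m^2/\delta$. Call $z_A:A\to[k]$ *proper* if it gives different labels to pivots in conflict.
3. For each proper $z_A$, each label $j$ and each stratum, sort the nodes $v$ of the stratum by increasing $E(v,z_A^{-1}(j))$. Find the first node whose e-value exceeds $\tau$ times its rank. *Admit* to $j$ the nodes that precede it, or the whole stratum if there is no such node.
4. Let $\mathcal C$ be the set of $z\in[k]^n$ such that $z|_A$ is proper and, under $z|_A$, every $v\notin A$ is admitted to $z(v)$.
5. If $|\mathcal C|>k!\,n$, return $p_{\rm lat}=1$. Otherwise return
$$p_{\rm lat}=\min\Big\{1,\ \delta+\max_{z\in\mathcal C}p(z,g)\Big\},$$
where an empty maximum is $0$.

Step 3 is a shortcut for closed testing with averaged e-values (Vovk and Wang, 2021; Hartog and Lei, 2025).

**Theorem 4.1.** For each variant and all $n,k,\theta,z,\delta,\alpha$,

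$$\mathbb P_{\theta,z}(z\in\mathcal C)\ge1-\delta\qquad\text{and}\qquad\mathbb P_{\theta,z}(p_{\rm lat}\le\alpha)\le\alpha.$$

For fixed $k$, Algorithm 1 takes time polynomial in $n$, plus at most $k!\,n$ evaluations of $p$.

*Proof.* Condition on $A$. By Proposition 3.2(a) and Markov's inequality, $z|_A$ is proper with probability at least $1-\delta/2$.

For each $j$ and each stratum meeting $B_j$, average $E(v,A\cap B_j)$ over the nodes of $B_j$ in that stratum. This average has mean at most $1$. For the $\beta$-SBM the bound holds given the degrees, which determine the strata and $\tau$. There are at most $k\nu$ averages, so all are at most $\tau$ with probability at least $1-\delta/2$.

Suppose that, under $z|_A$, exactly $i$ nodes of a stratum are admitted to $j$, while $M\ge1$ nodes of $B_j$ in that stratum are not. Each of these $M$ nodes has e-value above $(i+1)\tau$. The stratum contains at most $i+M\le(i+1)M$ nodes of $B_j$, so their average exceeds $\tau$. This proves the coverage bound.

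Always $p_{\rm lat}\ge\delta$. For $\delta\le\alpha<1$, the conditions $p_{\rm lat}\le\alpha$ and $z\in\mathcal C$ imply $p(z,G)\le\alpha-\delta$. The rejection probability is therefore at most $\delta+(\alpha-\delta)$.

Finally, there are $nm$ clusterings, at most $nm2^m$ values $e(v,S,r)$, and $k^m$ pivot labellings. The set $\mathcal C$ is a disjoint union of at most $k^m$ product sets. It can thus be counted, and listed when small, in polynomial time. ∎

## 5. Power and comparison with the known-block test

### 5.1 The threshold

**Definition 5.1.** A *regular sequence* of models has a fixed number $k\ge2$ of blocks and odds $\rho\,w_uw_vb_{z(u)z(v)}$, subject to the following conditions.

- The matrix $b$ is fixed, and each $|B_i|/n$ has a positive limit.
- The weights in $B_i$ lie in a fixed compact set $W_i\subset(0,\infty)$, and their empirical distribution converges to a law with support $W_i$.
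- For the ER and additive SBM, all weights equal $1$ and the rows of $b$ are distinct; in the additive case $b_{ij}=b_ib_j$. For the $\beta$-SBM, no two rows of $b$ are proportional.
- We have $\rho\le1$, and $d=n\rho$ satisfies either $d=\log n$ or $d/\log n\to\infty$.

An *$\varepsilon$-perturbation* of such a model is any law with independent dyads whose edge probabilities satisfy $\max_u\sum_{v\ne u}|p'_{uv}-p_{uv}|\le\varepsilon d$.

Let $\gamma_l=\lim n^{-1}\sum_{y\in B_l}w_y$, $\mu_i=(\gamma_lb_{il})_{l\le k}$ and $\pi_i=\mu_i/|\mu_i|$. The *profile* of a node is the vector counting its neighbors in each block. For a node of $B_i$ with weight $w$, its mean is about $d\,w\mu_i$ when $\rho\to0$. Define

$$J_1=\min_{i\ne j}\ \min_{w\in W_i,\,w'\in W_j}\ \min_{x\ge0}\ \max\{K(x\|w\mu_i),K(x\|w'\mu_j)\},$$

$$J_2=\min_{i\ne j}\ \min_{w\in W_i}\ \min_{s\ge0}K(s\mu_j\|w\mu_i)=\min_{i\ne j}\ \min_{w\in W_i}\ w|\mu_i|\big(1-e^{-K(\pi_j\|\pi_i)}\big).$$

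When $d=\log n$, put $J=J_1$ for the ER and additive SBM, and $J=\min(J_1,J_2)$ for the $\beta$-SBM. When $d/\log n\to\infty$, put $J=\infty$.

**Remark 5.2.** By the minimax theorem,

$$\min_x\max\{K(x\|\mu),K(x\|\mu')\}=\max_{0\le t\le1}\sum_l\big(t\mu_l+(1-t)\mu'_l-\mu_l^t(\mu'_l)^{1-t}\big).$$

This is the Chernoff–Hellinger divergence, and $J_1=1$ is the exact recovery threshold of Abbe and Sandon (2015) for the ER-SBM. For recovery under degree correction, see Gao et al. (2018) and Arts (2026).

The quantity $J_2$ comes from requiring validity at every null distribution. It measures whether a node of $B_i$ can resemble a node of $B_j$ of some weight, including weights that do not occur in $B_j$. If $|\mu_i|\min W_i$ is the same for all blocks, Jensen's inequality gives $J_2\ge J_1$. For example, take two equal blocks with unit weights and $b_{11}=b_{22}$. Then $J=(\sqrt{b_{11}}-\sqrt{b_{12}})^2/2$ for both the ER-SBM and the $\beta$-SBM.

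### 5.2 Above the threshold

**Theorem 5.3.** Fix a regular sequence and let $\log(1/\delta)=o(\log n)$. There is an $\varepsilon>0$ such that the following hold with probability tending to one, uniformly over $\varepsilon$-perturbations.

(a) If $J>1$, then $\mathcal C$ contains no assignment other than relabellings of $z$. Consequently, for every known-block $p$-value,
$$p_{\rm lat}(G)\le p(z,G)+\delta .$$

(b) If Algorithm 1 is run with fewer blocks than the sequence has, then $\mathcal C=\emptyset$ and $p_{\rm lat}=\delta$, whatever the value of $J$.

The proof is in Appendix A. Take $\delta=1/\log n$ and $J>1$. Under the null, Theorems 4.1 and 5.3 give $p_{\rm lat}=\min\{1,p(z,G)+\delta\}$ with probability tending to one. Under a perturbation, the latent-block test at level $\alpha$ has at least the power of the known-block test at level $\alpha-\delta$, up to $o(1)$.

By uniformity, the theorem extends to mixtures of perturbations and to sequences contiguous to these. This covers, for instance, planting any independent random graph of maximum degree at most $\varepsilon d$.

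### 5.3 Below the threshold

For a permutation $\sigma$ of the nodes, let $\mathbb P_\sigma$ be the model in which $v$ has the block and weight of $\sigma(v)$, and let $z_\sigma$ be its assignment. The bounds behind Theorem 5.3 are uniform in $\sigma$, so the next result is its converse. It places no limit on computation.

**Theorem 5.4.** Fix a regular sequence with $J<1$. There are statistics $\mathrm{GoF}_z$, with conditional $p$-value (1), such that every sequence of valid $p$-values $\tilde p$ satisfies

$$\liminf_{n\to\infty}\ \max_\sigma\ \mathbb P_\sigma\big(\tilde p(G)>p(z_\sigma,G)+0.1\big)>0 .$$

The case $J_1<1$ is proved in Appendix B. The case $J_2<1$ follows from the next theorem with $\alpha=0.2$.

**Theorem 5.5.** Fix a regular sequence of $\beta$-SBMs with $d=\log n$ and $J_2<1$. There is a statistic, with conditional $p$-value (1), that has the following property for every $\alpha\in(0,1)$. If $\tilde p(G)\le p(z,G)+\alpha/2$ with probability tending to one under this sequence, then

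$$\sup_{\theta,z'}\ \mathbb P_{\theta,z'}(\tilde p(G)\le\alpha)\to1 .$$

The same implication holds along any subsequence.

The proof is in Appendix C. The hypothesis holds for the plug-in $p$-value $p(\hat z,G)$ whenever $\hat z$ recovers the partition exactly, with probability tending to one, along the given sequence. It holds for the Bayesian $p$-value of Karwa et al. whenever the posterior concentrates on that partition.

**Example 5.6.** Take two equal blocks with $W_1=\{1\}$, $W_2=\{4\}$, $b_{11}=b_{12}=\lambda$ and $b_{22}=(1+\omega)\lambda$. For large $\lambda$ and all small $\omega>0$, we have $J_1>1$ and thresholding the degrees recovers the blocks. However, $J_2\to0$ as $\omega\to0$. For the statistic of Theorem 5.5, every estimator that succeeds here gives a plug-in test of size tending to one.

## 6. Discussion

Exactness of the conditional test does not require known blocks, and $J=1$ marks where it can be kept without loss of power for every statistic.

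Validity holds at every $n$, but the power results are asymptotic, with $k$ fixed and bounded weights. We have not tuned the procedure for small networks or run simulations. Algorithm 1 returns $1$ when the confidence set is large, and Theorem 5.4 leaves room for better valid tests with particular statistics when $J<1$. The boundary case $J=1$ is not treated. Nor do we bound the mixing time of the fiber walk: a Monte Carlo test is compared with the known-block test that uses the same sampler.

## Appendix A. Proof of Theorem 5.3

Constants $c,C,C_0$ depend only on the regular sequence. In particular, they do not depend on the numbers $\varepsilon\le1$, $r$, $\ell$ and $\eta$ below, which are fixed before $n\to\infty$. Here $k$ is the number of blocks in the sequence; the e-values do not use the number given to the algorithm. For fixed $\ell$, every block contains at least $\ell$ pivots with probability tending to one. We condition on such a set $A$.

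We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If $X$ is a symmetric $n\times n$ matrix with independent centered entries bounded by $1$, and the variances in each row sum to at most $\sigma^2$, then $\mathbb P(\|X\|\ge C\sigma+t)\le ne^{-t^2/C}$.

Let $P=(p_{uv})$ be the unperturbed matrix, with its diagonal defined by the same formula. Then $\|\mathbb EG-P\|\le\varepsilon d+1$. Since $d\ge\log n$, the bound above and (2) show that

$$\Omega=\{\|G-P\|\le2\varepsilon d\ \text{ and all degrees are at most }C_0d\}$$

has probability tending to one, for a suitable $C_0$.

The first lemma adapts a standard clustering argument (Lei and Rinaldo, 2015).

**Lemma A.1.** Let $r\ge k$ and $\iota=C(r\varepsilon^2+1/r)$. On $\Omega$, for every $v$, the $r$ cells of $O_v$ can be merged into sets $\hat B_1,\dots,\hat B_k$ with $\sum_l|\hat B_l\triangle B_l|\le\iota n$.

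*Proof.* Restrict all matrices to $O_v$. Rounding the weights to $\lfloor r/k\rfloor$ values gives a matrix $Q$ with at most $r$ distinct rows and $\|Q-P\|_F\le Cd/r$. The rank-$r$ approximation $\hat G$ satisfies

$$\|\hat G-Q\|\le2\|G-Q\|\le C(\varepsilon+1/r)d,$$

and $\hat G-Q$ has rank at most $2r$. Let $M$ be the matrix whose row $y$ is the center assigned to $y$. Then $\|M-\hat G\|_F\le C\|Q-\hat G\|_F$, so

$$\|M-P\|_F^2\le C(r\varepsilon^2+1/r)d^2 .$$

If $u\in B_i$ and $y\in B_j$ with $i\ne j$, compactness and the assumption on the rows of $b$ give an $l$ with $|w_ub_{il}-w_yb_{jl}|\ge c$. The rows $P_u$ and $P_y$ are therefore at squared distance at least $cd^2/n$. Discard the nodes with $\|M_y-P_y\|_2^2\ge cd^2/(4n)$. There are at most $C(r\varepsilon^2+1/r)n$ of them. The remaining nodes of any one cell lie in a single block, and we merge the cells accordingly. The at most $m+1$ nodes outside $O_v$ are absorbed in the constant. ∎

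For given $v,S,r$, we condition on the graph induced on $O_v$ and fix such a merging when one exists, as it does on $\Omega$. From now on, $x$ and $t$ denote the merged counts. Each of $x_l$, $t_l$ and $t_l-x_l$ is a sum of independent Bernoulli variables, and different $l$ are independent.

Let $x^\circ,t^\circ$ be the means these vectors would have in the unperturbed model with $\hat B_l=B_l\cap O_v$. Perturbation changes the probability that a node $y$ is counted by at most $\sum_{u\in S\cup\{v\}}|p'_{uy}-p_{uy}|$. Without perturbation, that probability is at most $C\ell\rho$. Hence

$$|\mathbb Ex-x^\circ|+|\mathbb Et-t^\circ|\le C\ell(\varepsilon+\iota)d.\tag{4}$$

For fixed $\ell$, the right side is an arbitrarily small multiple of $d$ if we take $r$ large and then $\varepsilon$ small. On $\Omega$ we have $|t|=O(d)$, so the logarithmic terms in Proposition 3.2(b) and (3) are $o(d)$.

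**Lemma A.2.** Let $\varepsilon$ be small enough, and let $u\in A$ and $v$ lie in different blocks. Outside an event of probability $e^{-cd}$, the event $\Omega$ implies $\log E(v,S)\ge cd$ for all $S\ni u$.

*Proof.* Let $v\in B_i$ and $u\in B_j$, and consider the counts for $S=\{u\}$. Both $x_l^\circ$ and $t_l^\circ-x_l^\circ$ lie in $[cd,Cd]$, and their ratio is exactly $w_vb_{il}/(w_ub_{jl})$.

The function $K(x\|qt)$ vanishes only when $x=qt$. For the ER and additive SBM this requires all the ratios to equal $1$, and for the $\beta$-SBM it requires them to be equal to each other. Definition 5.1 excludes this in each case.

By compactness and homogeneity, $K(x\|qt)\ge cd$ whenever $(x,t)$ is within a sufficiently small multiple of $d$ of $(x^\circ,t^\circ)$. By (4) and (2), for suitable $r$ and $\varepsilon$ this fails with probability at most $e^{-cd}$. Apply Proposition 3.2(b) and (3). ∎

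**Lemma A.3.** Let $d=\log n$ and $J>1$. There are $\kappa,\varepsilon>0$ such that, with probability tending to one, for all $j$ and all $v\notin A\cup B_j$,

$$E(v,A\cap B_j)\ge n^{\kappa/2}(N_j(v)+1),$$

where $N_j(v)$ is the number of nodes of $B_j$ in the stratum of $v$.

*Proof.* For the ER and additive SBM, put $\Psi_j(\xi)=K(\xi\|\mu_j)$ and $f_j\equiv1$. For the $\beta$-SBM, put

$$\Psi_j(\xi)=K\big(\xi\,\big\|\,|\xi|\pi_j\big),\qquad f_j(s)=\Big(1-\min_{w'\in W_j}K\big(s\,\big\|\,w'|\mu_j|\big)\Big)_+ .$$

We claim that for some $\kappa>0$, all $i\ne j$ and all $w\in W_i$,

$$K(\xi\|w\mu_i)\le1+\kappa\quad\Longrightarrow\quad\Psi_j(\xi)\ge f_j(|\xi|)+\kappa.\tag{5}$$

By compactness it suffices to show that $K(\xi\|w\mu_i)\le1$ implies $\Psi_j(\xi)>f_j(|\xi|)$. For the first two variants this is the condition $J_1>1$. For the $\beta$-SBM, use the identity

$$K(\xi\|w'\mu_j)=K\big(|\xi|\,\big\|\,w'|\mu_j|\big)+\Psi_j(\xi).$$

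If $f_j(|\xi|)>0$, it shows that $\Psi_j(\xi)-f_j(|\xi|)=K(\xi\|w'\mu_j)-1$ for some $w'\in W_j$. This is positive because $J_1>1$. If $f_j(|\xi|)=0$, note that $\xi$ is not a nonnegative multiple of $\mu_j$, because $J_2>1$. Thus $\Psi_j(\xi)>0$, and (5) follows.

Choose, in this order, a small $\eta>0$, a large $\ell\ge1/\eta$, and a small $\eta'\le\eta$. Then choose $r$ and $\varepsilon\le\eta'$ so that (4) is at most $\eta'd$. Let $v\in B_i\setminus A$, and let $S$ consist of $\ell$ pivots of $B_j$, with average weight $\bar w$. Since $\rho\to0$,

$$x^\circ=(w_v\mu_i+o(1))d,\qquad t^\circ-x^\circ=(\ell\bar w\mu_j+o(1))d .$$

Put $\xi=x/d$, so that $|\xi|\le C_0$ on $\Omega$. Each of the next three statements fails on $\Omega$ with probability $o(1/n)$.

1. *We have $K(x\|qt)\ge(\Psi_j(\xi)-C\eta)d$.* The vector $t-x$ is within $\eta\ell d$ of its mean except with probability $2ke^{-c\eta^2\ell d}$, which is $o(1/n)$ for large $\ell$. Then $t/((\ell+1)d)$ is within $C\eta$ of $\bar w\mu_j$, and $t/|t|$ is within $C\eta$ of $\pi_j$. The statement follows for either choice of $q$.

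2. *We have $K(\xi\|w_v\mu_i)\le1+\kappa$.* By (2) and (4), each value of $x$ with $|x|\le C_0d$ that violates this has probability at most $n^{-1-\kappa+C\eta}$. There are $O(d^k)$ such values.

3. *We have $0\le\deg v-|x|\le\eta d$.* The difference is a sum of independent Bernoulli variables with mean at most $3\eta'd$. It exceeds $\eta d$ with probability at most $(3e\eta'/\eta)^{\eta d}$, which is $o(1/n)$ for small $\eta'$.

It remains to bound $N_j(v)$. For the $\beta$-SBM and $D\le C_0d$, (2) shows that the expected number of nodes of $B_j$ with degree $D$ is at most $n^{f_j(D/d)+C\eta}$. Apply Markov's inequality and take a union bound over the $O(\log n)$ values of $D$. Since $f_j\ge0$, after increasing $C$ we have, with probability tending to one,

$$N_j(v)+1\le n^{f_j(\deg v/d)+C\eta}\quad\text{for all $j$ and all }v\notin A\cup B_j.$$

For the other variants this bound is trivial.

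Combining these facts with Proposition 3.2(b), (3) and (5) gives, simultaneously for all such $j$ and $v$,

$$\frac1d\log\frac{E(v,A\cap B_j)}{N_j(v)+1}\ge\kappa+f_j(|\xi|)-f_j(\deg v/d)-C\eta-o(1).$$

By statement 3 and the uniform continuity of $f_j$ on $[0,C_0]$, the right side is at least $\kappa/2$ when $\eta$ is small. ∎

*Proof of Theorem 5.3.* We have $m^2e^{-cd}\to0$ and $\log(2m^2/\delta)=o(d)$. By Lemma A.2, with probability tending to one, any two pivots from different blocks are in conflict. Every block contains a pivot, so there is no proper labelling with fewer than $k$ labels. This proves (b). It also shows that every proper labelling with $k$ labels is a relabelling of $z|_A$, and we may assume it equals $z|_A$.

For (a), with probability tending to one,

$$E(v,A\cap B_j)>\tau\,(N_j(v)+1)\quad\text{for all $j$ and all }v\notin A\cup B_j.$$

If $d/\log n\to\infty$, this follows from Lemma A.2 and a union bound over $nm$ pairs, since $\log(n\tau)=O(\log n)$. If $d=\log n$, it follows from Lemma A.3, since $\nu\le C_0d+1$ on $\Omega$ and hence $\tau=n^{o(1)}$.

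In Step 3, the first node $v\notin B_j$ in the ordering of a stratum has rank at most $N_j(v)+1$. Neither it nor any later node is admitted to $j$. Thus no node is admitted to a wrong block. ∎

## Appendix B. Proof of Theorem 5.4 when $J_1<1$

We first find nodes whose labels the graph cannot distinguish, as in Abbe and Sandon (2015). We then build a statistic that depends on those labels.

Choose $i\ne j$, $w\in W_i$, $w'\in W_j$, a positive vector $x^*$ and $a>0$ such that $K(x^*\|w\mu_i)$ and $K(x^*\|w'\mu_j)$ are both below $1-2a$. Since $w$ is in the support of the limiting weight law, $B_i$ has at least $n/\log n$ nodes of weight $w+o(1)$. Let $V_i$ consist of $\lfloor n^{1-a}\rfloor$ of them. Choose $V_j$ in the same way with weight $w'$, and put $V=V_i\cup V_j$. In this appendix and the next, profiles count only neighbors outside $V$.

Let $X(g)$ be the set of nodes of $V$ that have no neighbor in $V$ and have profile $\lfloor x^*\log n\rfloor$. A sum of independent Bernoulli variables with odds $o_y$ equals $h$ with probability at least

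$$e^{-\sum o_y}\Big(\sum o_y-h\max o_y\Big)_+^h\Big/h!\,.$$

By Stirling's formula, each node of $V$ has the required profile with probability at least $n^{-1+2a-o(1)}$. These events are independent of each other and of the graph induced on $V$. With probability tending to one, all but a fraction $o(1)$ of the nodes of that induced graph are isolated. Hence $X(G)$ contains nodes of both blocks with probability tending to one.

Let $\sigma$ be a uniform permutation of $V$, and draw $G$ from $\mathbb P_\sigma$. Obtain $\sigma'$ by uniformly permuting the (block, weight) pairs among the nodes of $X(G)$. This leaves the likelihood of $G$ unchanged. Indeed, the normalizing constant is permutation invariant, and so is the product of the edge odds, because these nodes have equal profiles and no neighbors in $V$. Therefore $(\sigma',G)$ has the same law as $(\sigma,G)$, and $z_{\sigma'}\ne z_\sigma$ with probability at least $1/2-o(1)$.

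Fix $F\subset B_i\setminus V$ of size $\lceil\log^2n\rceil$ and a node $u_0\in F$. For $H\subseteq V$, let

$$\chi(z')=(-1)^{\#\{u\in H:\ z'(u)=z'(u_0)\}}.$$

If $z_\sigma\ne z_{\sigma'}$, a uniformly random $H$ gives them different signs with probability $1/2$. We can therefore fix an $H$ with $\mathbb P(\chi(z_\sigma)\ne\chi(z_{\sigma'}))\ge1/4-o(1)$.

Let $u<u'$ be the first pair of nodes in $F$ with equal degrees. Consider the first other node that is adjacent to exactly one of them. Put $Y(g)=1$ if it is adjacent to $u$, and $Y(g)=-1$ if it is adjacent to $u'$. Put $Y(g)=0$ if the pair or the node does not exist.

With probability tending to one, all degrees are $O(\log n)$, so the pair exists. Two given nodes of $F$ have identical adjacencies to all other nodes with probability at most $n^{-c}$. Hence $\mathbb P(Y=0)\to0$. Transposing $u$ and $u'$ defines an involution that preserves every $T_{z_\sigma}$ and reverses $Y$. So $Y$ is symmetric on each of the corresponding fibers.

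Take $\mathrm{GoF}_{z'}(g)=\chi(z')Y(g)$. When $\mathrm{GoF}_{z_\sigma}(g)=1$, we have $p(z_\sigma,g)\le1/2$. The events $\{\mathrm{GoF}_{z_\sigma}(G)=1\}$ and $\{\mathrm{GoF}_{z_{\sigma'}}(G)=1\}$ each have probability $1/2-o(1)$, and their symmetric difference has probability at least $1/4-o(1)$. Their union thus has probability at least $5/8-o(1)$.

Let $\phi_n$ be the maximum in Theorem 5.4. Validity gives

$$0.6\ge\mathbb P(\tilde p\le0.6)\ge5/8-2\phi_n-o(1),$$

so $\liminf\phi_n\ge1/80$. ∎

## Appendix C. Proof of Theorem 5.5

We construct a mixture of null models that is contiguous to the regular sequence $\mathbb P$, and under which the test based on $z$ rejects. Contiguity comes from a truncated second moment, as in sparse mixture detection (Ingster, 1997).

**The statistic.** Choose $i\ne j$, $w\in W_i$ and $s>0$ with $K_0=K(s\mu_j\|w\mu_i)<1$. We have $K_0>0$, because the rows of $b$ are not proportional. Fix $a>0$ with $K_0<1-2a$. By the pigeonhole principle, $B_i$ contains a set $V$ of $2\lfloor n^{1-a}\rfloor$ nodes whose weights are $w+o(1)$ and within $O(\log^{-2}n)$ of one another.

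The *row* of $v\in V$ is $(g_{vy})_{y\notin V}$, and $P_v$ denotes its law. Let $R^*$ be the law of the row of a node in block $j$ with weight $s$. Let $\mathcal N$ be the set of rows with profile within $\eta\log n$ of $s\mu_j\log n$. By (2), $R^*(\mathcal N)\ge1-n^{-c_\eta}$ for some $c_\eta>0$.

Put $R=R^*(\cdot\mid\mathcal N)$ and fix $v_0\in V$. For a row in $\mathcal N$ with profile $x$,

$$\log\frac{R^*}{P_v}=\sum_lx_l\log\frac{sb_{jl}}{w_vb_{il}}+\big(w|\mu_i|-s|\mu_j|+o(1)\big)\log n .$$

Hence $|\log(R/P_{v_0})-K_0\log n|\le C\eta\log n$ on $\mathcal N$. The closeness of the weights also gives $P_v/P_{v_0}\to1$ uniformly on $\mathcal N$. Take $\eta$ small, and in particular $C\eta<\min(K_0,a)/2$.

For integers $h$, let $\mathcal N_h$ be the part of $\mathcal N$ on which $e^h\le R/P_{v_0}<e^{h+1}$, and let $R_h=R(\mathcal N_h)$. Fix $\vartheta>0$ with $2\vartheta<\min(a/2,c_\eta)$, and choose $h$ to maximize $e^{\vartheta h}R_h$. The nonempty sets have indices in $[0,\log n]$, so

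$$R_{h+u}\le e^{-\vartheta u}R_h\quad(u\in\mathbb Z),\qquad R_h\ge\frac{n^{-\vartheta}}{1+\log n}\ge n^{-2\vartheta}.\tag{6}$$

Then $h\to\infty$ and $N=\lceil e^h/R_h\rceil\le|V|/2$. Choose $N$ disjoint pairs $(v,v')$ in $V$, and let $V_0$ be the set of their first members. Our statistic $X$ is the number of $v\in V_0$ whose row lies in $\mathcal N_h$. It satisfies $\mathbb EX\le(1+o(1))Ne^{-h}R_h\le2$.

**Its conditional $p$-value.** Let $\mathcal G$ be generated by all dyads outside the rows of paired nodes, together with, for each pair, the sum of its two rows and their two totals. Both members of a pair lie in $B_i$, so $T_z$ is $\mathcal G$-measurable.

Let $I_v$ indicate that the row of $v$ lies in $\mathcal N_h$, and put $\psi_v=\mathbb E[I_v\mid\mathcal G]$. Each $\psi_v$ depends only on the rows of its own pair, so these variables are independent. Therefore

$$\operatorname{Var}\big(\mathbb E[X\mid T_z]\big)\le\operatorname{Var}\Big(\sum_v\psi_v\Big)\le\sum_v\mathbb E\psi_v^2=\sum_v\mathbb E[\psi_vI_v].$$

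Given any row of $v$ in $\mathcal N_h$, the row of $v'$ is disjoint from it and has profile $(w\mu_i+o(1))\log n$ with probability $1-o(1)$, uniformly. In that case, the law of the profile of $v$ given $\mathcal G$ is the hypergeometric law $\mathrm{pr}$ of §3.2, with $t/\log n$ within $\eta+o(1)$ of $s\mu_j+w\mu_i$.

This last vector is not proportional to $\mu_j$. For small $\eta$, each of the $O(\log^kn)$ profiles allowed by $\mathcal N$ therefore has $K(x\|qt)\ge c\log n$. Proposition 3.2(b) then gives $\psi_v=o(1)$ uniformly. The variance above is thus $o(\mathbb EX)=o(1)$, and $\mathbb E[X\mid T_z]\le3$ with probability tending to one. By Markov's inequality on the fiber,

$$p(z,G)\le3/X\quad\text{with $\mathbb P$-probability tending to one.}\tag{7}$$

**The null mixture.** Fix $\lambda\ge12/\alpha$ and let $\zeta=\lambda e^{-h}$. Define $\mathbb Q$ by moving each node of $V_0$, independently with probability $\zeta$, to block $j$ with weight $s$. This is a mixture of $\beta$-SBMs with $k$ blocks.

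Define $\tilde{\mathbb Q}$ from $\mathbb P$ by replacing each row in $V_0$, independently with probability $\zeta$, by a draw from $R$. Coupling the two constructions bounds their total variation distance by

$$N\zeta\,(n^{-c_\eta}+C|V|\rho)\le2\lambda n^{2\vartheta}\big(n^{-c_\eta}+Cn^{-a}\log n\big)\to0 .$$

Under $\tilde{\mathbb Q}$, the count $X$ dominates a binomial variable with mean $N\zeta R_h\ge\lambda$. Chebyshev's inequality gives $\tilde{\mathbb Q}(X\ge\lambda/2)\ge1-4/\lambda$.

**Contiguity.** Fix an integer $U\ge0$. Let $L_v$ equal $R/P_v$ on $\bigcup_{u\le U}\mathcal N_{h+u}$ and $0$ elsewhere. Then $L=\prod_{v\in V_0}(1-\zeta+\zeta L_v)$ is at most $d\tilde{\mathbb Q}/d\mathbb P$. By (6),

$$1-\mathbb EL\le N\zeta\sum_{u>U}R_{h+u}\le2\lambda\sum_{u>U}e^{-\vartheta u},$$

$$\mathbb EL^2\le\prod_v\big(1+\zeta^2\,\mathbb EL_v^2\big)\le\exp\Big(2N\zeta^2\sum_{u\le U}e^{h+u+1}R_{h+u}\Big)\le\exp\Big(4e\lambda^2\sum_{u\le U}e^{(1-\vartheta)u}\Big).$$

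The last bound is finite and independent of $n$. Every event $\mathcal A$ satisfies

$$\tilde{\mathbb Q}(\mathcal A)\le1-\mathbb EL+\big(\mathbb EL^2\,\mathbb P(\mathcal A)\big)^{1/2}.$$

Letting $n\to\infty$ and then $U\to\infty$ shows that $\mathbb P(\mathcal A_n)\to0$ implies $\tilde{\mathbb Q}(\mathcal A_n)\to0$. The same holds for events that involve independent auxiliary randomness.

Consequently, (7) and the hypothesis on $\tilde p$ also hold under $\tilde{\mathbb Q}$. On the event $X\ge\lambda/2$ they give $\tilde p\le6/\lambda+\alpha/2\le\alpha$. Hence

$$\sup_{\theta,z'}\mathbb P_{\theta,z'}(\tilde p\le\alpha)\ge\mathbb Q(\tilde p\le\alpha)\ge1-4/\lambda-o(1).$$

The statistic does not depend on $\lambda$, so we may let $\lambda\to\infty$. The argument applies equally along subsequences. ∎
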